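# A Short Convergence Proof, under Corrected Hypotheses, for an Inertial Algorithm for Split Equalities of Nonlinear Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Mewomo, Ogwo and Alakoya proposed an inertial Tseng method for split equalities of equilibrium problems, pseudomonotone variational inequalities and fixed point problems of nonexpansive semigroups. We show that their strong convergence theorem is false as printed, and we give a short proof of it under two added conditions: the averaging times of the semigroups are bounded away from zero, and the adaptive step sizes do not tend to zero. The original argument relies on both conditions, and examples on the real line show that neither can be omitted. The second is automatic for Lipschitz operators. If two safeguards are added to the algorithm, the first condition alone suffices for the whole original class of uniformly continuous operators, still without a linesearch.

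**Keywords** Split equality problem · Equilibrium problem · Variational inequality · Nonexpansive semigroup · Halpern iteration · Self-adaptive step size

**Mathematics Subject Classification (2010)** 47H09 · 47H10 · 47H20 · 49J40

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $\mathcal C\subset\mathcal H$ and an operator $A:\mathcal H\to\mathcal H$. The *variational inequality problem* asks for a point of
$$VI(\mathcal C,A)=\{x\in\mathcal C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in\mathcal C\}.$$

**Definition 1.1** The operator $A$ is *pseudomonotone* if, for all $x,y\in\mathcal H$,
$$\langle Ax,y-x\rangle\ge0\implies\langle Ay,y-x\rangle\ge0.$$

Tseng [18] solved monotone problems of this kind by a forward-backward-forward method, which Boţ, Csetnek and Vuong [4] studied for pseudomonotone operators. The *equilibrium problem* of Blum and Oettli [3], for a bifunction $\Phi:\mathcal C\times\mathcal C\to\mathbb R$, asks for a point of
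$$EP(\Phi)=\{x\in\mathcal C:\Phi(x,y)\ge0\ \ \forall y\in\mathcal C\}.$$

A *split equality problem* [6, 14] couples two constraint sets $\Omega_1,\Omega_2$ through bounded linear operators:
$$\text{find } x\in\Omega_1,\ y\in\Omega_2\ \text{ with }\ \mathcal F_1x=\mathcal F_2y.$$
Zhao [20] gave a step size for this problem that needs no operator norms. Latif and Eslamian [11] treated the case in which each $\Omega_i$ consists of the common solutions of an equilibrium problem, a monotone Lipschitz variational inequality and a fixed point problem for a nonexpansive semigroup.

Mewomo, Ogwo and Alakoya [13] passed to pseudomonotone, uniformly continuous operators. Their main theorem [13, Theorem 4.6] asserts that Algorithm 3.2 below converges strongly to the solution of least norm whenever Assumption 3.1 holds. **That statement is false, so we prove a corrected one.** There are two independent obstructions.

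- The averaging times $t_{n,i}$ are only assumed positive, although the ergodic lemma used in [13, (4.27)] needs $t_{n,i}\to\infty$. We assume only that they are bounded away from zero. This covers the constant times in the experiments of [13].
- The step sizes are claimed in [13, Lemma 4.1] to have positive limits. This holds for Lipschitz operators but can fail for uniformly continuous ones. We assume that the step sizes do not tend to zero.

Sun, Zhang and Zhao [16] found a related hidden Lipschitz assumption in Khobotov's analysis of the extragradient method, and used restarts to treat non-Lipschitz monotone problems in $\mathbb R^n$. Wang, Liu and Yang [19] study the self-adaptive Tseng method for uniformly continuous operators, without an anchor term.

Algorithm 3.2 is a perturbed Halpern iteration [9]. The closest general results are the theorems of Aoyama, Kimura and Kohsaka [1] and of Khatibzadeh and Mohebbi [10, Theorem 2.3], which derive strong convergence from a descent property and a demiclosedness property. We follow this known plan, but prove both properties and the implication directly. Our last step is a variant of the subsequence arguments of Maingé [12] and of Saejung and Yotkaew [15]; see also [2, Lemma 3.1]. That a mean over a fixed finite interval can detect the common fixed points of a semigroup is known from Suzuki [17].

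The proof of the corrected theorem (Theorem 4.3) takes two lemmas and eight numbered formulas, against five lemmas and forty-one in [13, Section 4]. The savings are as follows.

(i) The semigroup step is estimated before averaging. A triangle inequality then replaces nonlinear ergodic theory.

(ii) The variational inequality is identified in the limit by testing on one fixed ball, with no auxiliary sequences of tolerances, indices or test points.

(iii) The distance to the solution is measured just after the coupling step. We never need to show that this step has small displacement, so its step size may be unbounded.

(iv) One threshold argument gives strong convergence, with no lemma on recursive inequalities.

Under Assumption 3.1 and the condition on the averaging times alone, the same proof gives convergence of a safeguarded algorithm (Theorem 4.4).

Section 2 lists the classical facts we use, and Section 3 states the algorithms. The convergence proofs are in Section 4, the counterexamples in Section 5, and a summary in Section 6.

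## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The projection $P_{\mathcal C}x$ is the point $u\in\mathcal C$ satisfying
$$\langle x-u,y-u\rangle\le0\quad\forall y\in\mathcal C.\tag{2.1}$$

**Definition 2.1** A *nonexpansive semigroup* on $\mathcal H$ is a family $\mathcal T=\{T(s):s\ge0\}$ of 1-Lipschitz self-maps such that $T(0)=I$, $T(s+h)=T(h)T(s)$, and $s\mapsto T(s)x$ is continuous for each $x$. Its set of common fixed points, which is closed and convex, is denoted by $F(\mathcal T)$.

**Assumption 2.2** *For all $x,y,z\in\mathcal C$, the bifunction $\Phi$ satisfies: $\Phi(x,x)=0$; $\Phi(x,y)+\Phi(y,x)\le0$; $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$; and $\Phi(x,\cdot)$ is convex and lower semicontinuous.*

**Lemma 2.3** [7] *Under Assumption 2.2, for each $r>0$ and $x\in\mathcal H$ there is exactly one $z=U_r^\Phi x\in\mathcal C$ such that*
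$$\Phi(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\forall y\in\mathcal C.$$
*The map $U_r^\Phi$ is firmly nonexpansive. Its fixed point set is $EP(\Phi)$, which is closed and convex.*

**Lemma 2.4** (Minty's lemma [8]) *If $A$ is continuous and pseudomonotone, then*
$$VI(\mathcal C,A)=\{x\in\mathcal C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in\mathcal C\}.$$
*In particular, this set is closed and convex.*

**Lemma 2.5** (Demiclosedness principle [5]) *If $T:\mathcal H\to\mathcal H$ is nonexpansive, $v_n\rightharpoonup x$ and $Tv_n-v_n\to0$, then $Tx=x$.*

## 3 The Method

The following assumptions and algorithm are those of [13], written more compactly. We drop the upper semicontinuity of $\Phi_2$ required there, since it is not needed.

**Assumption 3.1**

(a) *$\mathcal H_1,\mathcal H_2,\mathcal H_3$ are real Hilbert spaces, $\mathcal C\subset\mathcal H_1$ and $\mathcal Q\subset\mathcal H_2$ are nonempty, closed and convex, and $\mathcal F_i:\mathcal H_i\to\mathcal H_3$ $(i=1,2)$ are bounded and linear.*

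(b) *$A:\mathcal H_1\to\mathcal H_1$ and $B:\mathcal H_2\to\mathcal H_2$ are uniformly continuous pseudomonotone operators.*

(c) *The functions $\|A(\cdot)\|$ on $\mathcal C$ and $\|B(\cdot)\|$ on $\mathcal Q$ are weakly sequentially lower semicontinuous.*

(d) *$\Phi_1$ on $\mathcal C$ and $\Phi_2$ on $\mathcal Q$ satisfy Assumption 2.2, and $\mathcal T_i=\{T_i(s)\}$ is a nonexpansive semigroup on $\mathcal H_i$.*

(e) *The set $\Gamma=\{(x,y)\in\Omega_1\times\Omega_2:\mathcal F_1x=\mathcal F_2y\}$ is nonempty, where*
$$\Omega_1=EP(\Phi_1)\cap VI(\mathcal C,A)\cap F(\mathcal T_1),\qquad \Omega_2=EP(\Phi_2)\cap VI(\mathcal Q,B)\cap F(\mathcal T_2).$$

(f) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

(g) *The lower and upper limits of $\{\beta_n\}$ and $\{\gamma_n\}$ lie in $(0,1)$. The numbers $\epsilon_n,\zeta_n>0$ are $o(\alpha_n)$, and $\sigma_n,\mu_n\ge0$ are summable. Also $t_{n,i},r_{n,i}>0$ and $\liminf_n r_{n,i}>0$ for $i=1,2$.*

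On the Hilbert space $\mathcal H_1\times\mathcal H_2$ we use the standard operator $G(x,y)=\mathcal F_1x-\mathcal F_2y$, whose adjoint is $G^*z=(\mathcal F_1^*z,-\mathcal F_2^*z)$. By Section 2, the set $\Gamma=(\Omega_1\times\Omega_2)\cap\ker G$ is closed and convex.

**Algorithm 3.2** Take $x_0,x_1\in\mathcal H_1$, $y_0,y_1\in\mathcal H_2$, $a_1,a_2\in(0,1)$, $\lambda_1,\rho_1,\theta,\tau>0$ and a small $\epsilon>0$. For $n\ge1$ perform the following steps.

**Step 1.** Choose $\theta_n\in[0,\theta]$ and $\tau_n\in[0,\tau]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$ and $\tau_n\|y_n-y_{n-1}\|\le\zeta_n$. Put
$$W_n=(w_n,\varphi_n)=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1}),\ y_n+\tau_n(y_n-y_{n-1})\big).$$

**Step 2.** Put $Z_n=(z_n,k_n)=W_n-\eta_nG^*GW_n$, where
$$\epsilon\le\eta_n\le\frac{2\|GW_n\|^2}{\|G^*GW_n\|^2}-\epsilon\quad\text{if }GW_n\ne0.$$
If $GW_n=0$, then $Z_n=W_n$ for any value of $\eta_n$.

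**Step 3.** Put
$$\phi_n=U^{\Phi_1}_{r_{n,1}}z_n,\qquad u_n=P_{\mathcal C}(\phi_n-\lambda_nA\phi_n),\qquad v_n=u_n-\lambda_n(Au_n-A\phi_n),$$
$$x_{n+1}=(1-\beta_n)v_n+\frac{\beta_n}{t_{n,1}}\int_0^{t_{n,1}}T_1(s)v_n\,ds,$$
$$\lambda_{n+1}=\min\left\{\frac{a_1\|u_n-\phi_n\|}{\|Au_n-A\phi_n\|},\ \lambda_n+\sigma_n\right\},\tag{3.1}$$
where the quotient is read as $+\infty$ if $Au_n=A\phi_n$.

**Step 4.** Obtain $y_{n+1}$ and $\rho_{n+1}$ from $k_n$ by the formulas of Step 3, with the data $\mathcal Q,\Phi_2,B,T_2,r_{n,2},t_{n,2},\gamma_n,\rho_n,a_2,\mu_n$.

Our two additional conditions are:

**(C1)** $\inf_n t_{n,i}>0$ for $i=1,2$.

**(C2)** Neither $\{\lambda_n\}$ nor $\{\rho_n\}$ tends to $0$.

**Remark 3.3** The positive sequence $\lambda_n+\sum_{j\ge n}\sigma_j$ is nonincreasing, so $\lambda=\lim\lambda_n\ge0$ exists. Fix $\kappa$ with $\max\{a_1,a_2\}<\kappa<1$. If $\lambda>0$, then $\lambda_n/\lambda_{n+1}\to1$. Since (3.1) gives $\|v_n-u_n\|\le a_1(\lambda_n/\lambda_{n+1})\|u_n-\phi_n\|$, we then have
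$$\|v_n-u_n\|\le\kappa\|u_n-\phi_n\|\tag{3.2}$$
for all large $n$. If $A$ is $L$-Lipschitz on $\mathcal C$, induction gives $\lambda_n\ge\min\{\lambda_1,a_1/L\}$. The same statements hold for $\rho_n$. Thus (C2) is automatic when $A$ and $B$ are Lipschitz on $\mathcal C$ and $\mathcal Q$.

The following variant will not need (C2).

**Algorithm 3.4** (Safeguarded version) Make two changes in Step 3, keeping the update (3.1) as it stands, and make the same changes in Step 4.

1. Compute $u_n$ and $v_n$ with $\tilde\lambda_n=\max\{\lambda_n,\alpha_{n+1}^{1/3}\}$ in place of $\lambda_n$.
2. If (3.2) fails, call the index $n$ *rejected* and compute $x_{n+1}$ from $\phi_n$ in place of $v_n$.

## 4 Convergence Analysis

The two lemmas concern Algorithm 3.2 under Assumption 3.1, (C1) and (C2). We state them for Step 3 and write $\Phi,T,r_n,t_n$ for $\Phi_1,T_1,r_{n,1},t_{n,1}$. Set
$$d_n(s)=\|T(s)v_n-v_n\|,\qquad R_n=\|z_n-\phi_n\|^2+\|\phi_n-u_n\|^2+\frac1{t_n}\int_0^{t_n}d_n(s)^2\,ds.$$
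By symmetry the lemmas also hold for Step 4, whose corresponding residual we call $R_n'$.

**Lemma 4.1** *There is $c>0$ such that, for all large $n$ and all $q\in\Omega_1$,*
$$\|x_{n+1}-q\|^2\le\|z_n-q\|^2-cR_n.$$

*Proof* The resolvent is firmly nonexpansive and fixes $q$, so
$$\|\phi_n-q\|^2\le\|z_n-q\|^2-\|z_n-\phi_n\|^2.\tag{4.1}$$
Since $\phi_n-\lambda_nA\phi_n-u_n=\phi_n-v_n-\lambda_nAu_n$, inequality (2.1) reads
$$\langle\phi_n-v_n,y-u_n\rangle\le\lambda_n\langle Au_n,y-u_n\rangle\quad\forall y\in\mathcal C.\tag{4.2}$$
For $y=q$ the right side is nonpositive, by pseudomonotonicity. With (3.2), this gives Tseng's estimate
$$\begin{aligned}\|v_n-q\|^2&=\|\phi_n-q\|^2-\|\phi_n-u_n\|^2+\|v_n-u_n\|^2+2\langle\phi_n-v_n,q-u_n\rangle\\&\le\|\phi_n-q\|^2-(1-\kappa^2)\|\phi_n-u_n\|^2.\end{aligned}\tag{4.3}$$
Finally, Jensen's inequality and $\|T(s)v_n-q\|\le\|v_n-q\|$ give
$$\begin{aligned}\|x_{n+1}-q\|^2&\le\frac1{t_n}\int_0^{t_n}\|(1-\beta_n)(v_n-q)+\beta_n(T(s)v_n-q)\|^2ds\\&\le\|v_n-q\|^2-\frac{\beta_n(1-\beta_n)}{t_n}\int_0^{t_n}d_n(s)^2ds.\end{aligned}\tag{4.4}$$
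Add (4.1), (4.3) and (4.4), and use $\liminf\beta_n(1-\beta_n)>0$. □

**Lemma 4.2** *If $R_n\to0$ and $x_{n+1}\rightharpoonup\bar x$ along a subsequence, then $\bar x\in\Omega_1$.*

*Proof* All limits are taken along the subsequence. For large $n$, the Cauchy–Schwarz inequality gives $\|x_{n+1}-v_n\|\le\sqrt{R_n}$, and (3.2) gives $\|v_n-\phi_n\|\le2\sqrt{R_n}$. As $\lambda>0$,
$$x_{n+1}-\phi_n\to0,\qquad u_n-\phi_n\to0,\qquad(\phi_n-v_n)/\lambda_n\to0.\tag{4.5}$$
Hence $\phi_n,u_n,v_n\rightharpoonup\bar x$, and $\bar x\in\mathcal C$.

*The equilibrium problem.* Put $y=U_1^\Phi\bar x$. The function $\Phi(y,\cdot)$ is weakly lower semicontinuous, and $\Phi(y,\phi_n)\le-\Phi(\phi_n,y)$. The inequalities defining $y$ and $\phi_n$ therefore give
$$\|\bar x-y\|^2\le\Phi(y,\bar x)\le\liminf\Phi(y,\phi_n)\le\lim\frac{\langle y-\phi_n,\phi_n-z_n\rangle}{r_n}=0.$$
So $\bar x=U_1^\Phi\bar x$, that is, $\bar x\in EP(\Phi)$.

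*The variational inequality.* Suppose $\bar x\notin VI(\mathcal C,A)$. By Lemma 2.4, $\langle Ay,y-\bar x\rangle<0$ for some $y\in\mathcal C$. Since $A$ is continuous and the bounded sequence $u_n$ converges weakly to $\bar x$, there is $\delta>0$ such that, for all large $n$,
$$\langle Ay',y'-u_n\rangle<0\quad\text{whenever }y'\in\mathcal H_1,\ \|y'-y\|\le\delta.$$
Pseudomonotonicity forces $\langle Au_n,y'-u_n\rangle<0$ on this ball. Maximizing over $y'$ and using (4.2) and (4.5), we get
$$\delta\|Au_n\|\le-\langle Au_n,y-u_n\rangle\le\frac{\|\phi_n-v_n\|}{\lambda_n}\,\|y-u_n\|\to0.$$
By Assumption 3.1(c), $A\bar x=0$. Then $\bar x\in VI(\mathcal C,A)$, a contradiction.

*The semigroup.* Let $0\le h\le\frac12\inf_n t_n$. For every $s\ge0$,
$$d_n(h)\le\|T(h)v_n-T(h)T(s)v_n\|+d_n(s+h)\le d_n(s)+d_n(s+h).$$
Averaging over $s\in[0,t_n/2]$ gives
$$d_n(h)\le\frac4{t_n}\int_0^{t_n}d_n(s)\,ds\le4\sqrt{R_n}\to0.$$
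By Lemma 2.5, $T(h)\bar x=\bar x$. By (C1), every $s\ge0$ is an integer multiple of such an $h$, so $\bar x\in F(\mathcal T_1)$. □

We can now prove the corrected form of [13, Theorem 4.6].

**Theorem 4.3** *Suppose that Assumption 3.1, (C1) and (C2) hold. Then the sequence $\{(x_n,y_n)\}$ of Algorithm 3.2 converges strongly to $p=P_\Gamma(0,0)$. In particular, this holds under Assumption 3.1 and (C1) if $A$ and $B$ are Lipschitz on $\mathcal C$ and $\mathcal Q$.*

*Proof* Put $X_n=(x_n,y_n)$ and $\Delta_n=\|Z_n-p\|^2$. By Step 1,
$$W_n=(1-\alpha_n)X_n+\alpha_nE_n\quad\text{with }E_n\to0.$$
Since $Gp=0$, Step 2 gives
$$\Delta_n=\|W_n-p\|^2-\eta_n\big(2\|GW_n\|^2-\eta_n\|G^*GW_n\|^2\big).$$
The choice of $\eta_n$, and Lemma 4.1 for both components, therefore yield for large $n$
$$\Delta_n\le\|W_n-p\|^2-\epsilon^2\|G^*GW_n\|^2,\qquad\|X_{n+1}-p\|^2\le\Delta_n-c(R_n+R_n').\tag{4.6}$$
In particular, $\|X_{n+1}-p\|\le\|W_n-p\|\le\max\{\|X_n-p\|,\|E_n-p\|\}$. So $\{X_n\}$ is bounded and $W_n-X_n\to0$. By (4.6), it suffices to prove that $\Delta_n\to0$.

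The numbers $\xi_n=\langle X_n-E_n,W_n-p\rangle$ are bounded. As $X_n-W_n=\alpha_n(X_n-E_n)$, we have $\|W_n-p\|^2\le\|X_n-p\|^2-2\alpha_n\xi_n$. Hence (4.6) gives
$$\Delta_n\le\Delta_{n-1}-D_n-2\alpha_n\xi_n,\qquad D_n:=c(R_{n-1}+R'_{n-1})+\epsilon^2\|G^*GW_n\|^2.\tag{4.7}$$

Fix $\delta>0$. We claim that
$$\Delta_n\le\max\{\delta,\ \Delta_{n-1}-\delta\alpha_n\}\quad\text{for all large }n.\tag{4.8}$$
If not, then by (4.7) there is a subsequence along which
$$\Delta_n>\delta\qquad\text{and}\qquad D_n+2\alpha_n\xi_n<\delta\alpha_n.$$
Along it, $\xi_n<\delta/2$ and $D_n=O(\alpha_n)\to0$. Passing to a further subsequence, we may assume that $X_n$, and hence $W_n$, converges weakly to some $\bar X$. Lemma 4.2 gives $\bar X\in\Omega_1\times\Omega_2$. Also $G^*G\bar X=0$, so $G\bar X=0$. Thus $\bar X\in\Gamma$, and $\langle p,\bar X-p\rangle\ge0$ by (2.1). Since $\|W_n-p\|^2\ge\Delta_n>\delta$,
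$$\xi_n=\|W_n-p\|^2+\langle p,W_n-p\rangle+o(1)\ge\delta+o(1).$$
This contradicts $\xi_n<\delta/2$ and proves (4.8).

Since $\sum\alpha_n=\infty$, (4.8) forces $\Delta_n\le\delta$ at some large index, and then at every later one. As $\delta$ was arbitrary, $\Delta_n\to0$. □

The proof gave the rate $D_n=O(\alpha_n)$ but used only $D_n\to0$. This margin lets the safeguarded algorithm handle every operator allowed in [13].

**Theorem 4.4** *Under Assumption 3.1 and (C1), the sequence $\{(x_n,y_n)\}$ of Algorithm 3.4 converges strongly to $P_\Gamma(0,0)$.*

*Proof* The preceding proof needs Lemma 4.1, and it needs Lemma 4.2 only along subsequences with $R_n=O(\alpha_{n+1})$. We check both for Step 3; Step 4 is symmetric. The limit $\lambda$ still exists. If $\lambda>0$, Remark 3.3 shows that both safeguards are eventually inactive, so the lemmas apply unchanged.

Suppose $\lambda=0$, so that $\tilde\lambda_n\to0$. At a rejected index, define $d_n$ with $\phi_n$ in place of $v_n$, and omit the term $\|\phi_n-u_n\|^2$ from $R_n$. Then Lemma 4.1 holds at accepted indices by the same proof, and at rejected indices by (4.1) and (4.4) alone. Inequality (4.2) holds at every index, with $\tilde\lambda_n$ in place of $\lambda_n$.

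Now take a subsequence with $R_n=O(\alpha_{n+1})$ and $x_{n+1}\rightharpoonup\bar x$. We verify (4.5) with $\tilde\lambda_n$. At both kinds of index, $\|x_{n+1}-\phi_n\|\le3\sqrt{R_n}\to0$. So $\phi_n$ is bounded, and hence so is $A\phi_n$, by uniform continuity on $\mathcal H_1$. As $\phi_n\in\mathcal C$,
$$\|u_n-\phi_n\|\le\tilde\lambda_n\|A\phi_n\|\to0.$$
At accepted indices,
$$\|\phi_n-v_n\|\le2\sqrt{R_n}=O(\alpha_{n+1}^{1/2})=o(\tilde\lambda_n).$$
At rejected indices, the failure of (3.2) and uniform continuity give
$$\|\phi_n-v_n\|\le(1+\kappa^{-1})\|v_n-u_n\|=(1+\kappa^{-1})\tilde\lambda_n\|Au_n-A\phi_n\|=o(\tilde\lambda_n).$$
This proves (4.5). The rest of the proof of Lemma 4.2 now applies, with $\phi_n$ replacing $v_n$ in the semigroup part at rejected indices. □

## 5 Counterexamples

We show that neither (C1) nor (C2) can be removed from Theorem 4.3. Each example satisfies all the hypotheses of [13, Theorem 4.6].

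In both examples, all the spaces and feasible sets equal $\mathbb R$, and
$$\mathcal F_1=\mathcal F_2=I,\qquad\Phi_1=\Phi_2=0,\qquad B=A,\qquad T_1=T_2=T.$$
All starting points are $0$, and the parameters are
$$\theta_n=\tau_n=\sigma_n=\mu_n=0,\qquad\beta_n=\gamma_n=a_1=a_2=\tfrac12,$$
$$\lambda_1=\rho_1=r_{n,i}=1,\qquad\epsilon_n=\zeta_n=\alpha_n^2,\qquad t_{n,i}=t_n.$$
By symmetry, Algorithm 3.2 gives $y_n=x_n$ and $\phi_n=z_n=w_n=(1-\alpha_n)x_n$. We call $\{\alpha_n\}$ *admissible* if it satisfies Assumption 3.1(f).

**Example 5.1** (Condition (C1) cannot be omitted.) Take $A=0$, $T(s)x=1+e^{-s}(x-1)$, $t_n=2^{-n}$ and any admissible $\{\alpha_n\}$. Then $\Gamma=\{(1,1)\}$. Also $\lambda_n=\rho_n=1$, so (C2) holds. If $0\le x_n\le1$, then
$$0\le x_{n+1}=w_n+\frac{1-w_n}{2t_n}\int_0^{t_n}(1-e^{-s})\,ds\le x_n+\frac{t_n}4.$$
By induction, $0\le x_n\le\frac14\sum_{j<n}2^{-j}<\frac14$ for all $n$. Hence $x_n\not\to1$.

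**Example 5.2** (Condition (C2) cannot be omitted.) Take $T(s)=I$, $t_n=n$ and
$$Ax=-\sqrt{\max\{1-x,0\}}.$$
This operator is monotone and uniformly continuous, and (C1) holds. Here $\Gamma=\{(x,x):x\ge1\}$ and $p=(1,1)$. The sequence $\lambda_n$ is nonincreasing, and
$$u_n=w_n-\lambda_nAw_n,\qquad x_{n+1}=w_n-\lambda_nAu_n.$$
Suppose $0\le x_n<1$. If $u_n<1$, then $w_n\le x_{n+1}\le u_n<1$. If $u_n\ge1$, then $x_{n+1}=w_n$, and (3.1) gives $\lambda_{n+1}=\lambda_n/2$. In both cases $|Au_n|\le1$. Hence, for all $n$,
$$0\le x_n<1,\qquad x_{n+1}\le(1-\alpha_n)x_n+\lambda_n.\tag{5.1}$$

*For every admissible $\{\alpha_n\}$ we have $\lambda_n\to0$.* Otherwise $\lambda>0$, and Theorem 4.3 gives $w_n\to1$. Eventually $\sqrt{1-w_n}\le\lambda_n$, which means $u_n\ge1$. Then $\lambda_n$ is halved at every later step, a contradiction.

We now construct an admissible sequence for which convergence fails. Note that $x_n$ and $\lambda_n$ depend only on $\alpha_1,\dots,\alpha_{n-1}$. Proceed in stages $k=2,3,\dots$. In stage $k$, use $\alpha_n=1/(n+1)$ until an index $m$ with $\lambda_m\le k^{-2}$ is reached. The preceding paragraph shows that this happens. Then end the stage with
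$$\alpha_m=\dots=\alpha_{m+k-1}=1/k.$$
The resulting sequence tends to $0$, and each stage adds at least $1$ to its sum, so it is admissible. By (5.1), at the end of every stage
$$x_{m+k}\le(1-1/k)^k+k\cdot k^{-2}\le e^{-1}+\tfrac12<1.$$
Thus $(x_n,y_n)$ converges to no point of $\Gamma$.

**Remark 5.3** Example 5.2 also refutes [13, Lemma 4.1]. The proof given there applies the bound $\|Au_n-A\phi_n\|\le M\|u_n-\phi_n\|+\varepsilon$ with $\varepsilon$ proportional to $\inf_n\|u_n-\phi_n\|$. Uniform continuity gives such a bound only for $\varepsilon>0$, whereas this infimum can be zero.

## 6 Conclusion

The convergence theorem of [13] fails as printed. It holds once the averaging times are bounded away from zero and the step sizes do not tend to zero, and neither condition can be dropped. The corrected theorem follows from one descent estimate, one lemma on weak limits and a threshold argument. For non-Lipschitz operators, a floor on the step size and a rejection test remove the second condition, with no extra projection, operator evaluation or linesearch.
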